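\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\CN{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\E{\mathrm{e}}
\def\I{\mathrm{i}}
\def\LL{\mathcal{L}}
\def\Hx{\widehat{x}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of Compressive Phase Retrieval\\ from Fourier Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Yapar, Pohl and Boche: a $k$-sparse signal in $\CN^N$ with nonzero first entry can be recovered, up to a global phase and with high probability, from the intensities produced by four fixed masks at $Ck\log N$ random frequencies. The difficult part is the sparse recovery theorem of Cand\`es, Romberg and Tao, which we prove from scratch. A damped Kaczmarz iteration builds the dual certificates one sample at a time, and a single deterministic inequality controls them both on and off the support. The only probabilistic inequalities used are Markov's inequality and the union bound.
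\end{abstract}

\section{Introduction}

An optical detector records the intensity of a wave and loses its phase. Behind a lens, one therefore observes the numbers $|\Hx[l]|^2$, where $\Hx$ is the Fourier transform of the signal $x\in\CN^N$. Masks placed in front of the lens can supply the missing information, and if $x$ has only $k$ nonzero entries, a small fraction of the frequencies should be enough.

For signals that need not be sparse, relative phases can be computed from suitable intensities by polarization, see \cite{BCM,PYB}. Yapar, Pohl and Boche \cite{YPB} combined the method of \cite{PYB} with $\ell_1$-minimization. Their main result \cite[Theorem~3]{YPB} says that four explicit masks and $Ck\log N$ random frequencies suffice in the sparse case. Its proof is a reduction to two quoted results. The first, from \cite{PYB}, comes down to a computation in $\CN^2$. The second is the theorem of Cand\`es, Romberg and Tao \cite{CRT} that $\ell_1$-minimization recovers a fixed $k$-sparse vector from $Ck\log N$ random Fourier coefficients. All the difficulty lies there.

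The proof in \cite{CRT} expands a dual certificate in a Neumann series and estimates high moments by a long combinatorial argument. The simplest earlier proof that we know is due to Cand\`es and Plan \cite{CP}; see \cite[Ch.~12]{FR} for complex signals. It uses the golfing scheme of Gross \cite{Gross}, which improves an approximate certificate with successive batches of samples. It needs four concentration estimates, derived from the scalar, vector and matrix Bernstein inequalities. To reach $k\log N$, it also needs a schedule of batch sizes and tolerances, and a procedure for discarding bad batches. Proofs through the restricted isometry property cover all sparse signals at once, but even the recent bound $Ck\log(2k)\log(2\E N/k)$ of Burstein, Iosevich and Krause \cite{BIK} has an additional logarithm.

The present paper proves the theorem of \cite{YPB}, with the same masks and the same $\ell_1$ decoder, without quoting any of these results. From \cite{Gross,CP} we keep the idea of correcting an inexact certificate with fresh samples. Our corrections are steps of the randomized Kaczmarz method of Strohmer and Vershynin \cite{SV}, each using one sample. Two things make the argument short. First, the step size depends on the current error in such a way that the sum of the squared coefficients is bounded \emph{deterministically}. So there are no batches, and no step can fail. Second, the same construction is applied to the coordinate vectors of the support, which replaces every estimate on random matrices.

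\section{Signal Model and Notations}

\paragraph*{Notations}
The entries of $x\in\CN^N$ are $x[1],\dots,x[N]$. We use the inner product $\langle x,y\rangle=\sum_n x[n]\overline{y[n]}$, its norm $\|x\|$, and $\|x\|_{\ell_1}=\sum_n|x[n]|$. The standard basis is $e_1,\dots,e_N$, the all-ones vector is $\mathbf 1$, and $\odot$ is the entrywise product. The vector $x_S$ agrees with $x$ on the index set $S$ and is zero elsewhere. The vector $\sgn x$ has entries $x[n]/|x[n]|$ on the support of $x$ and is zero elsewhere. Vectors with at most $k$ nonzero entries form the set $\Sigma^N_k$, where $1\le k\le N$. Logarithms are natural.

With $f_l[n]=\E^{2\pi\I(l-1)(n-1)/N}$, the unitary Fourier transform $\Hx=Fx$ is given by $\Hx[l]=\langle x,f_l\rangle/\sqrt N$. If $l$ is uniformly distributed on $\{1,\dots,N\}$, then Parseval's identity and Fourier inversion read
\begin{equation}\label{equ:ortho}
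  \EE\,|\langle w,f_l\rangle|^2=\|w\|^2
  \qquad\text{and}\qquad
  \EE\,\langle w,f_l\rangle f_l=w\,,\qquad w\in\CN^N .
\end{equation}

\paragraph*{Problem Statement}
A signal $x\in\Sigma^N_k$ is fixed, and $\LL$ is drawn uniformly among the subsets of $\{1,\dots,N\}$ with $L\geq1$ elements. Given masks $p_1,\dots,p_4\in\CN^N$, the compressive phase retrieval (CPR) problem asks for a multiple $cx$ with $|c|=1$ from the $4L$ intensities
\begin{equation}\label{equ:meas}
  b_{s,l}=|F(x\odot p_s)[l]|^2\,,\qquad s=1,\dots,4,\quad l\in\LL .
\end{equation}
We write $F_\LL x=(\Hx[l])_{l\in\LL}$. For given data $y$, \emph{basis pursuit} is the convex program
\begin{equation}\label{equ:BP}
  \min_{z\in\CN^N}\|z\|_{\ell_1}\quad\text{subject to}\quad F_\LL z=y .
\end{equation}

\section{General Approach}

Suppose that the support $S$ of $x$ has exactly $k$ elements. Let $u$ be a vector that vanishes outside $S$. A \emph{certificate for $u$} is a vector $v$ in the span of $\{f_l: l\in\LL\}$ such that
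\begin{equation}\label{equ:cert}
  \|u-v_S\|\le\tfrac14
  \qquad\text{and}\qquad
  |v[n]|\le\tfrac1{\sqrt2}\quad\text{for all } n\notin S .
\end{equation}
Recovery will follow from two properties.
\begin{itemize}
\item[(i)] Each of the $k+1$ vectors $\sgn x$ and $\sqrt k\,e_j$, $j\in S$, has a certificate.
\item[(ii)] From the intensities one can compute a vector $y=cF_\LL x$ with $|c|=1$.
\end{itemize}

\begin{theorem}\label{thm:general}
If (i) and (ii) hold, then $cx$ is the unique solution of \eqref{equ:BP}.
\end{theorem}

\begin{proof}
Every other feasible vector has the form $c(x+h)$ with $h\neq0$ and $F_\LL h=0$. Such an $h$ is orthogonal to every certificate $v$. Hence each vector $u$ listed in (i) satisfies
\begin{equation*}
  |\langle h,u\rangle|=|\langle h,u-v\rangle|
  \le \tfrac14\|h_S\|+\tfrac1{\sqrt2}\|h_{S^c}\|_{\ell_1}=:B ,
\end{equation*}
where $B>0$. Taking $u=\sqrt k\,e_j$ gives $|h[j]|\le B/\sqrt k$ for all $j\in S$, so $\|h_S\|\le B$. Inserting this in the definition of $B$ yields $\|h_{S^c}\|_{\ell_1}\ge\frac{3\sqrt2}{4}B>B$. Taking $u=\sgn x$, we conclude that
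\begin{equation*}
  \|x+h\|_{\ell_1}
  \ge\re\langle x+h,\sgn x\rangle+\|h_{S^c}\|_{\ell_1}
  \ge\|x\|_{\ell_1}-B+\|h_{S^c}\|_{\ell_1}
  >\|x\|_{\ell_1}. \qedhere
\end{equation*}
\end{proof}

\begin{remark}
This is a variant of the inexact duality argument of \cite{Gross,CP}. There only $\sgn x$ is certified, and $\|h_S\|$ is controlled by separate matrix estimates.
\end{remark}

\section{CPR -- Dual Certificates}

All the vectors in (i) have norm $\sqrt k$, so one construction serves for all of them.

\begin{theorem}\label{thm:cert}
Fix a set $S$ of $k$ indices and a vector $u$ that vanishes outside $S$, with $\|u\|=\sqrt k$. Then $u$ has a certificate with probability at least $1-4N\E^{-L/(100k)}$.
\end{theorem}

\begin{proof}
Put $\tau=L/(100k)$ and $\lambda=32\tau$. We generate $\LL$ by drawing $l_1,\dots,l_L$ independently and uniformly and, if there are repetitions, adding uniformly chosen new elements until there are $L$. By symmetry, the resulting set is uniformly distributed. Let $\EE_t$ denote expectation conditional on $l_1,\dots,l_{t-1}$.

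\smallskip\noindent\emph{The iteration.}
We construct vectors $v_0=0,v_1,\dots,v_L$ with relative errors $r_t=\|u-(v_t)_S\|/\sqrt k$, so that $r_0=1$. Given $v_{t-1}$ with $r_{t-1}>0$, write $u-(v_{t-1})_S=r_{t-1}w_t$. Then $w_t$ vanishes outside $S$ and has norm $\sqrt k$. Set
\begin{equation}\label{equ:iter}
  v_t=v_{t-1}+\eta_t\,g_t\,f_{l_t}\,,
  \qquad\text{where}\quad
  g_t=\frac{\langle w_t,f_{l_t}\rangle}{k}
  \quad\text{and}\quad
  \frac1{\eta_t}=\lambda+\frac1{r_{t-1}}\,.
\end{equation}
Since $\|(f_l)_S\|=\sqrt k$, the Cauchy--Schwarz inequality gives $|g_t|\le1$. Since $\eta_t<r_{t-1}$, the triangle inequality gives $r_t\ge r_{t-1}-\eta_t>0$, so the iteration is well defined. Both $w_t$ and $\eta_t$ are determined by $l_1,\dots,l_{t-1}$, and \eqref{equ:ortho} shows that
\begin{equation}\label{equ:moments}
  \EE_t|g_t|^2=\frac1k
  \qquad\text{and}\qquad
  \EE_t\big(\eta_t\,g_t\,f_{l_t}[n]\big)=\frac{\eta_t\,w_t[n]}{k}=0\quad\text{for } n\notin S .
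\end{equation}
Expanding $kr_t^2=\|r_{t-1}w_t-\eta_tg_t(f_{l_t})_S\|^2$ and using $\eta_t<r_{t-1}$ again, we obtain
\begin{equation*}
  r_t^2=r_{t-1}^2-\eta_t(2r_{t-1}-\eta_t)|g_t|^2
  \le r_{t-1}^2-\eta_tr_{t-1}|g_t|^2
  \le\big(r_{t-1}-\tfrac12\eta_t|g_t|^2\big)^2 .
\end{equation*}
Thus, whatever the samples are,
\begin{equation}\label{equ:key}
  r_{t-1}-r_t\ \ge\ \tfrac12\,\eta_t|g_t|^2 .
\end{equation}
We use this inequality to check both conditions in \eqref{equ:cert} for $v=v_L$.

\smallskip\noindent\emph{On the support.}
The function $\phi(r)=\lambda r+\log r$ is concave, and $\phi'(r_{t-1})=1/\eta_t$. So \eqref{equ:key} gives $\phi(r_t)\le\phi(r_{t-1})-\frac12|g_t|^2$. Since $\phi(r_0)=\lambda$, and $\E^{-a/2}\le1-a/3$ for $0\le a\le1$, it follows that
\begin{equation*}
  r_L\le\E^{\phi(r_L)}\le\E^{\lambda}\prod_{t=1}^L\big(1-\tfrac13|g_t|^2\big).
\end{equation*}
By \eqref{equ:moments} and successive conditioning, $\EE\,r_L\le\E^\lambda(1-\frac1{3k})^L\le\E^{32\tau-100\tau/3}\le\E^{-\tau}$. By Markov's inequality, $\|u-(v_L)_S\|=\sqrt k\,r_L$ exceeds $\frac14$ with probability at most $4\sqrt k\,\E^{-\tau}$.

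\smallskip\noindent\emph{Off the support.}
Since $\eta_t\le1/\lambda$, inequality \eqref{equ:key} also gives
\begin{equation}\label{equ:energy}
  \sum_{t=1}^L|\eta_tg_t|^2\le\frac2\lambda\sum_{t=1}^L(r_{t-1}-r_t)\le\frac2\lambda\,.
\end{equation}
Fix $n\notin S$ and $\zeta\in\{\pm1,\pm\I\}$, and put $Y_t=\frac\lambda8\re(\zeta\,\eta_tg_tf_{l_t}[n])$. Then $|Y_t|\le\frac18$, and
\begin{equation*}
  \sum_tY_t=4\tau\re(\zeta v_L[n])\,,\qquad
  \sum_tY_t^2\le\frac{\lambda^2}{64}\cdot\frac2\lambda=\tau .
\end{equation*}
By \eqref{equ:moments} we have $\EE_tY_t=0$, so $\prod_t(1+Y_t)$ has expectation $1$. As $\E^{a-a^2}\le1+a$ for $|a|\le\frac12$,
\begin{equation*}
  \EE\exp\big(4\tau\re(\zeta v_L[n])-\tau\big)\le\EE\prod_{t=1}^L(1+Y_t)=1 .
\end{equation*}
By Markov's inequality, $\re(\zeta v_L[n])>\frac12$ has probability at most $\E^{-\tau}$. If this happens for none of the four values of $\zeta$, then $|v_L[n]|\le1/\sqrt2$.

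\smallskip
Altogether, $v_L$ fails to be a certificate with probability at most $4(\sqrt k+N-k)\E^{-\tau}\le4N\E^{-\tau}$.
\end{proof}

\begin{remark}
The choice $\eta_t=r_{t-1}$ in \eqref{equ:iter} would be the Kaczmarz projection of \cite{SV} on the coordinates in $S$. Our step is close to this once the error is well below $1/\lambda$, but it never exceeds $1/\lambda$, which is what gives \eqref{equ:energy}. Comparing an exponential with a product through $\E^{a-a^2}\le1+a$ is a standard device, used for example in \cite{CMS}.
\end{remark}

\section{CPR -- Fourier Measurements}

It remains to verify (ii) for the masks of \cite{YPB}. These are
\begin{equation}\label{equ:masks}
  p_1=\alpha e_1+\beta\mathbf 1\,,\quad
  p_2=\beta e_1+\alpha\mathbf 1\,,\quad
  p_3=\alpha e_1-\beta\mathbf 1\,,\quad
  p_4=-\beta e_1+\alpha\mathbf 1\,,
\end{equation}
with
\begin{equation*}
  \alpha=\sqrt{\tfrac12\big(1-\tfrac1{\sqrt3}\big)}
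  \qquad\text{and}\qquad
  \beta=\E^{-5\pi\I/4}\sqrt{\tfrac12\big(1+\tfrac1{\sqrt3}\big)}\,.
\end{equation*}
The following is \cite[Theorem~3]{YPB} with its constant and its probability made explicit.

\begin{theorem}\label{thm:main}
Let $x\in\Sigma^N_k$ be any signal with $x[1]\ne0$, and let $\LL\subset\{1,\dots,N\}$ be a uniformly random set of $L$ frequencies. With probability at least
\begin{equation*}
  1-4N(k+1)\,\E^{-L/(100k)},
\end{equation*}
the signal $x$ is recovered up to a global phase from the $4L$ intensities \eqref{equ:meas} with the masks \eqref{equ:masks}, by an explicit formula followed by basis pursuit. In particular, if $\gamma>0$ and
\begin{equation*}
  L>Ck\log N\qquad\text{with}\quad C=100(\gamma+2),
\end{equation*}
then recovery fails with probability at most $8N^{-\gamma}$.
\end{theorem}

\begin{remark}
The signal is arbitrary, but it is fixed before $\LL$ is drawn. This is the sense in which the theorem is established in \cite{YPB}, whose probability statement is that of \cite{CRT}. We do not assert that one set $\LL$ of this size works for all signals simultaneously.
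\end{remark}

\begin{proof}
Put $\xi=x[1]/\sqrt N\neq0$. For $s=1,\dots,4$, the values of $F(x\odot p_s)[l]$ are
\begin{equation*}
  \alpha\xi+\beta\Hx[l]\,,\qquad
  \beta\xi+\alpha\Hx[l]\,,\qquad
  \alpha\xi-\beta\Hx[l]\,,\qquad
  -\beta\xi+\alpha\Hx[l]\,.
\end{equation*}
Writing $q_l=\overline\xi\,\Hx[l]$ and expanding the squared moduli, we get
\begin{align*}
  b_{1,l}+b_{3,l}&=2\alpha^2|\xi|^2+2|\beta|^2|\Hx[l]|^2\,, &
  b_{1,l}-b_{3,l}&=2\alpha\big(\beta q_l+\overline\beta\,\overline{q_l}\big)\,,\\
  b_{2,l}+b_{4,l}&=2|\beta|^2|\xi|^2+2\alpha^2|\Hx[l]|^2\,, &
  b_{2,l}-b_{4,l}&=2\alpha\big(\overline\beta q_l+\beta\,\overline{q_l}\big)\,.
\end{align*}
Therefore
\begin{equation*}
  |\xi|^2=\frac{|\beta|^2(b_{2,l}+b_{4,l})-\alpha^2(b_{1,l}+b_{3,l})}{2(|\beta|^4-\alpha^4)}\,,
  \qquad
  q_l=\frac{\beta(b_{1,l}-b_{3,l})-\overline\beta(b_{2,l}-b_{4,l})}{2\alpha\big(\beta^2-\overline\beta{}^{\,2}\big)}\,.
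\end{equation*}
The denominators are nonzero because $|\beta|>\alpha>0$ and $\beta^2=-\I|\beta|^2$. So the intensities determine $y[l]=q_l/|\xi|=c\,\Hx[l]$ for all $l\in\LL$, where $c=\overline\xi/|\xi|$ does not depend on $l$. This is (ii).

The claimed failure bound increases with $k$, so we may assume that $x$ has exactly $k$ nonzero entries. By Theorem~\ref{thm:cert} and a union bound over the $k+1$ vectors, (i) fails with probability at most $4N(k+1)\E^{-L/(100k)}$. When (i) holds, basis pursuit returns $cx$ by Theorem~\ref{thm:general}. The last assertion follows from $4N(k+1)\le8N^2$.
\end{proof}

\section{Discussion -- Outlook}

The decoder has the same two stages as in \cite{YPB}: $\mathcal O(L)$ operations for the phases, and then basis pursuit. The iteration \eqref{equ:iter} appears only in the analysis. Theorems~\ref{thm:general} and~\ref{thm:cert}, applied with $y=F_\LL x$, give a complete proof of the recovery theorem of \cite{CRT} for every $N$, every support and arbitrary complex coefficients. The order $k\log N$ and the polynomially small failure probability are retained. Our numerical constant was chosen for easy arithmetic and is larger than the one in \cite{CRT}.

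The sparse recovery part uses nothing about the Fourier basis except \eqref{equ:ortho} and $|f_l[n]|=1$. It therefore applies without change to multidimensional Fourier transforms and to Hadamard matrices. Like the theorem of \cite{YPB}, it concerns exact data. It would be interesting to see whether the same iteration also shortens the known proofs of stability under noise, or the golfing arguments for low-rank matrix recovery.

\end{document}
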